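# Replenishing Networks of Industrial Vending Machines: Nearly Tight Approximation Bounds under Submodular Delivery Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Industrial vending machines (IVMs) report their stock continuously, and the optimal use of this information is known for a single customer site. A distributor, however, serves many sites with shared trips. We study this network problem for $J$ items with independent Poisson demands, lost sales, constant positive lead times, and at most $Q$ slots per item. A trip refills any chosen set of items to capacity and costs a monotone submodular function of that set. Trips are uncapacitated and may overlap in time.

We give a deterministic algorithm, polynomial in the input length and $Q$, whose policy has long-run average cost within a factor $O(\min\{\log Q,\log\log (JQ)\})$ of the best adaptive policy. The first bound is independent of the size of the network and of all costs, demand rates and lead times. The policy is decentralized: each item compares its own stock with thresholds attached to a power-of-two calendar. The dependence on $Q$ is nearly the best possible. Unless NP has quasi-polynomial-time algorithms, the optimal cost cannot be estimated in polynomial time within a factor $c\log Q/\log\log\log Q$, for some $c>0$. The absolute constants in our guarantees are large.

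## 1. Introduction

Industrial distributors stock tools and consumables in vending machines at their customers' plants. The distributor sees every withdrawal and decides when to send a truck. Sindermann, Gel and Erkip (2025) identified what sets this problem apart from classical inventory control: there is no holding cost, each item has a hard slot limit, and a visit fills the slots. For one site with a single fixed cost, they showed that it is optimal to trigger a visit when an index of the inventory levels exceeds a critical value. They also found the best fixed cycle.

They present the single site as a building block, and their industrial partner operates more than 100,000 machines. Once trips are shared, the supplier must decide whom to serve as well as when, and their optimal stopping argument no longer applies.

Neither of the two single-site policies suffices. Independent triggers give up the savings from shared trips. Fixed cycles can share trips, but they ignore the real-time data, and the loss is unbounded when stockouts are expensive. For example, take one slot, demand rate $\lambda$, trip cost $A$, stockout cost $b\gg A$ and a negligible lead time. A trigger then costs about $\lambda A$ per unit time, while every fixed cycle costs $\Omega(\lambda\sqrt{Ab})$.

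We ask (1) whether a simple combination of calendars and triggers can compete with a controller that sees the whole network, at every service level, and (2) how closely any efficient algorithm can approach the optimal cost. For submodular delivery costs, both answers are governed by the number of slots per item.

### 1.1. Technical Contributions

All results concern the model of Section 3: independent Poisson demands, lost sales, constant positive lead times, and uncapacitated trips that may overlap.

**1.1.1. Calendar Trigger Policies.** Delivery opportunities occur at multiples of powers of two. An item takes an opportunity if its depletion has reached the threshold attached to that period. For every monotone submodular cost, we compute thresholds whose cost is within a factor $O(\min\{\log Q,\log\log(JQ)\})$ of optimal (Theorem 2). The factor is constant if $Q$ is bounded, or if the cost consists of fixed charges per trip, site and machine. Corollary 1 covers road networks and slot allocation with rents.

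**1.1.2. A Lower Bound for All Adaptive Policies.** At high service levels, costs come from rare runs of demand that unfold over many time scales. A central controller can try to time its trips so that they intercept many runs at once. Theorem 1 limits what such timing can achieve. It yields a linear program with harmonic covering constraints whose value is at most a constant times the optimal cost.

**1.1.3. Hardness of Approximation.** Unless NP has quasi-polynomial-time algorithms, estimating the optimal cost for general submodular costs requires a factor $\Omega(\log Q/\log\log\log Q)$ (Theorem 3). Our algorithm also returns such an estimate, so the two bounds agree up to a factor $O(\log\log\log Q)$.

### 1.2. Organization

Section 2 reviews related work and Section 3 states the model. Sections 4, 5 and 6 present the lower bound, the policy and the hardness result. Section 7 concludes. The longer proofs are in the E-Companion.

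## 2. Literature Review

*Stochastic joint replenishment and routing.* Optimal joint replenishment policies lack a simple form (Ignall 1969). Research has therefore centered on can-order policies (Balintfy 1964) and periodic policies (Atkins and Iyogun 1988, Viswanathan 1997). Stochastic inventory routing has been treated by approximate dynamic programming (Kleywegt et al. 2002, Adelman 2004). Hu (2026) proves a $5/2$ guarantee for one-warehouse multi-retailer systems, which have a different cost structure. We know of no published guarantee against the optimal adaptive policy that combines submodular delivery costs, lost sales and hard storage limits.

*Deterministic demand.* Nested power-of-two schedules are near-optimal for constant demand rates (Roundy 1985, Federgruen and Zheng 1992). For known time-varying demand over $T$ periods, Bosman and Olver (2020) obtain the factor $O(\log\log\min\{J,T\})$, improving on Cheung et al. (2016) and Nagarajan and Shi (2016). Levi et al. (2026) study decomposable submodular costs.

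*Aggregation with random arrivals.* The closest guarantees concern Poisson requests with linear delay costs. Mari et al. (2024) obtain a constant factor on trees by combining periodic and immediate service. Lu et al. (2026) obtain a factor below 2.113 for shared resources, using a linear program and power-of-two periods. In those models every request accrues cost from the moment it arrives. In an IVM, the first $Q_j$ demands cost nothing and the next can be arbitrarily expensive. Theorem 3 shows that our problem admits no constant factor in general.

*Ideas that we borrow.* Our policies extend the periodic reorder point policies of Viswanathan (1997) to several review periods per item. Separate thresholds for cheap and expensive opportunities also appear in maintenance (Poppe et al. 2018). The lower bound adapts sample compression from learning theory (Littlestone and Warmuth 1986, Floyd and Warmuth 1995). The algorithm uses the round-or-cut method (see Carr et al. 2000).

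## 3. Problem Description

An *item* is a product in a particular machine. Item $j\in\{1,\dots,J\}$ has $Q_j\ge1$ slots, which are full at time zero. Let $Q=\max_jQ_j$. Demands are independent Poisson processes with rates $\lambda_j>0$, and $D_j(s,t]$ denotes the demand in $(s,t]$. A demand that finds no stock is lost at cost $b_j>0$.

**Assumption 1.** At any time the supplier may *dispatch* any set $S$ of items at cost $A(S)$. Each $j\in S$ is restored to $Q_j$ units after a constant lead time $\tau_j>0$.

**Assumption 2.** The function $A$ is nondecreasing and submodular, with $A(\emptyset)=0$ and $A(\{j\})>0$.

We write $A(j\mid S)=A(S\cup\{j\})-A(S)$. All data are rational. The function $A$ is given by a value oracle, and the bit length of its values counts toward the input length. A constant trip cost and a common lead time give the model of Sindermann et al., except that we allow several replenishments to be outstanding.

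A policy may use the entire observed history and independent randomization. Its cost is the lower limit, as $T\to\infty$, of its expected cost on $[0,T]$ divided by $T$. Let $\alpha^*$ be the infimum over policies. The bounds for the policies we construct also hold for the upper limit.

Let $\sigma_j(t)$ be the time of the last dispatch of $j$ at or before $t$, with $\sigma_j(t)=-\tau_j$ if there is none. The *depletion* of $j$ is $d_j(t)=D_j(\sigma_j(t)+\tau_j,t]$, which is zero while a refill is outstanding. The expected stockout cost rate of $j$ at time $t+\tau_j$ is
$$\lambda_jb_j\,\mathbb P\big(D_j(\sigma_j(t)+\tau_j,\;t+\tau_j]\ge Q_j\big).\tag{1}$$

**Definition 1.** A *calendar trigger policy* has thresholds $\theta_{j,k}\in\{0,1,\dots,\infty\}$ for finitely many integers $k$. Item $j$ is dispatched at time $t>0$ if, for some $k$, $t$ is a multiple of $2^k$ and $d_j(t-)\ge\theta_{j,k}$. Items dispatched at the same time share one trip.

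A threshold of zero gives a fixed cycle. A threshold attached to a very short period acts as a trigger. Throughout, $c$ and $C$ denote positive absolute constants.

## 4. A Lower Bound for All Adaptive Policies

Fix a policy of finite cost and a sequence of horizons that attains its lower limit. Let $\langle Y\rangle$ be the limit of $T^{-1}\int_0^T\mathbb E\,Y(t)\,dt$ along a fixed nonprincipal ultrafilter on this sequence. For bounded $Y$, this average is unchanged by time shifts. Let $F$ and $L$ be the corresponding dispatch and stockout cost rates, so the policy costs $F+L$. Let $S_k(t)$ be the set of items dispatched during $(t-2^k,t]$.

### 4.1. Depletion Certificates

A certificate describes a run of demands, on shorter and shorter time scales, that is expensive both to ignore and to intercept. For item $j$, define
$$q(K,m)=\Big(\frac{\lambda_j2^{K-3}}{\lambda_j2^{K-3}+m}\Big)^{m}.$$
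This is a lower bound on the probability of at least $m$ demands in time $2^{K-3}$. To see this, split the interval into $m$ equal parts and use $1-e^{-y}\ge y/(1+y)$.

**Definition 2.** A *certificate* for item $j$ with budget $G>0$ has stages $r=0,\dots,R$. It specifies integers $K_0>\dots>K_R$, prices $0<P_0\le\dots\le P_R$, and integers $m_0\ge0$ and $m_1,\dots,m_R\ge1$. Put $n_r=\sum_{i=1}^rm_i$ and $\Pi_r=\prod_{i=1}^rq(K_i,m_i)$. We require:

- **(C1)** $m_0\le\lambda_j2^{K_0-5}$, and either $\tau_j\le2^{K_0-1}$ or $R=m_0=0$.
- **(C2)** $P_r\ge\tilde P_r:=G\,2^{K_r}\,2^{8(n_r-2)}/\Pi_r$ for $1\le r\le R$.
- **(C3)** $\lambda_jb_j\,\psi\ge G\,2^{8n_R}/\Pi_R$, where $\psi=\mathbb P\big(\mathrm{Poi}(\lambda_j\min\{\tau_j,2^{K_0}\})\ge Q_j-m_0-n_R\big)$.

For $r\ge1$, let $\xi_r(t)$ be the least $\xi\in\{0,\dots,n_r-1\}$ with $A(j\mid S_{K_r-\xi}(t))>P_r$. Set $\xi_r(t)=n_r$ if there is no such $\xi$. Item $j$ is *exposed* at $t$, an event denoted by $\mathcal E_j(t)$, if
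$$A(j\mid S_{K_0}(t))>P_0,\qquad\sum_{r=1}^R\frac{m_r}{n_r}\,\xi_r(t)<1,\qquad D_j(t-3\cdot2^{K_0-3},\,t-2^{K_0-2}]\ge m_0.\tag{2}$$
The first two conditions say that recent trips have not passed close to $j$, apart from limited exceptions.

### 4.2. The Cost of Exposure

**Theorem 1.** *Choose one certificate, with budget $G_j$, for each item in some set. Let $\eta_j=2^{-m_1-1}$ for that certificate, or $\eta_j=0$ if $R=0$. Every policy satisfies*
$$\sum_jG_j\big(\langle\mathbf 1\{\mathcal E_j\}\rangle-\eta_j\big)\le L+CF.$$

If trips were independent of demand, an exposed item would complete its run with probability about $\Pi_R$, and (C3) would give the result. The difficulty is that trips respond to demand. The proof, in Section EC.2, summarizes the trips by a small set of intercepted runs and charges the information in that set to $F$.

### 4.3. Linear Programming Formulation

A dispatch supplies at most $Q_j$ units of item $j$, so $\alpha^*\ge\lambda_j\min\{b_j,A(\{j\})/Q_j\}$. Let $G_j^{\min}$ be this bound divided by $J$. Then $\sum_jG_j^{\min}\le\alpha^*$. Choose integers $k_{\min}<k_{\max}$ of polynomial magnitude such that
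$$\lambda_j^2b_j2^{k_{\min}}\le G_j^{\min}\quad\text{and}\quad A(\{j\})\le G_j^{\min}2^{k_{\max}}\qquad\text{for all }j.\tag{3}$$
Let $\mathcal G_j=\{2^iG_j^{\min}:i\ge0,\ 2^iG_j^{\min}<\lambda_jb_j\}$. Let $\mathcal P$ be the set of powers of two between $2^{k_{\min}-2}\min_jG_j^{\min}$ and $\max_jA(\{j\})$. A certificate is *admissible* if its prices lie in $\mathcal P$, its levels $K_r$ lie in $[k_{\min},k_{\max}+19]$, and $n_R\le Q$.

The program has nonnegative variables $f$, $x_{j,P}$ for $P\in\mathcal P$, and $y_{j,G}$ for $G\in\mathcal G_j$. They represent the dispatch cost rate, the frequency with which trips come within marginal cost $P$ of item $j$, and whether $j$ costs more than $G$.
$$\text{minimize}\quad f+\sum_j\sum_{G\in\mathcal G_j}G\,y_{j,G}\tag{LP}$$
subject to
$$\sum_i\big(A(j_i\mid\{j_1,\dots,j_{i-1}\})-P_i\big)\,x_{j_i,P_i}\le f,\tag{4}$$
$$y_{j,G}+8\Big(2^{K_0}x_{j,P_0}+\sum_{r=1}^R\frac{m_r}{n_r}\,2^{K_r}x_{j,P_r}\Big)\ge1.\tag{5}$$
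Constraint (4) is imposed for every sequence of distinct items and every choice of prices in $\mathcal P$. Constraint (5) is imposed for every admissible certificate of $j$ with budget $G\in\mathcal G_j$. We call the expression in parentheses in (5) the *load* of the certificate.

**Proposition 1.** *The optimal value of (LP) is at most $C\alpha^*$.*

The proof is in Section EC.2.3.

## 5. Calendar Trigger Policies: Construction and Analysis

Define
$$\mathcal H=1+\ln\min\{Q,\;2+\log_2(JQ)\}.$$
The *level* of a positive multiple $t$ of $2^{k_{\min}}$ is the largest $k\le k_{\max}$ such that $t$ is a multiple of $2^k$.

### 5.1. Thresholds for a Single Item

**Lemma 1.** *Fix an item $j$, a budget $G\ge G_j^{\min}$, and charges $p_k\in[0,A(\{j\})]$ that are nonincreasing in $k$. Suppose $j$ pays $p_k$ whenever it is dispatched at a time of level $k$. In time polynomial in the input length and $Q$, one can find one of the following.*

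*(a) Thresholds under which charges and stockouts together cost at most $8G$ per unit time.*

*(b) An admissible certificate with budget $G$, and levels $\kappa_0,\dots,\kappa_R\in[k_{\min},k_{\max}]$, such that*
$$\kappa_r\ge K_r-20,\qquad p_{\kappa_r}>2P_r,\qquad p_{\kappa_1}<\dots<p_{\kappa_R},\qquad1+\sum_{r=1}^R\frac{m_r}{n_r}\le2\mathcal H.$$

*If $G\ge\lambda_jb_j$, the outcome is (a).*

The proof is in Section EC.3. Each further unit of depletion is rarer than the last, so a more depleted item can afford a more frequent and more expensive level. If this greedy construction leaves too many stockouts, its steps form a certificate.

### 5.2. Rounding the Linear Program

**Algorithm 1 (round or cut).** The input is a nonnegative point $(f,x,y)$. Put $\rho=2^{25}\mathcal H$.

1. Start with $Z=\emptyset$. For $k=k_{\min},\dots,k_{\max}$, do the following. While some pair $(j,P)$ has $\rho2^kx_{j,P}\ge1$ and $A(j\mid Z)>2P$, add $j$ to $Z$ and record $P$. Then set $Z_k=Z$.
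2. If the added items and their prices violate (4), return that constraint.
3. For each $j$, let $G_j$ be the least $G=2^iG_j^{\min}$, $i\ge0$, such that $G\ge\lambda_jb_j$ or $y_{j,G}\le1/2$. Apply Lemma 1 with budget $G_j$ and charges $p_k=A(j\mid Z_k)$.
4. If some item yields a certificate, return its constraint (5). Otherwise return the thresholds and the number $\bar\alpha=2\rho f+8\sum_jG_j$.

**Theorem 2.** *Under Assumptions 1 and 2, a deterministic algorithm, polynomial in the input length and $Q$, computes a calendar trigger policy and a number $\bar\alpha$ such that*
$$\alpha^*\le\text{cost of the policy}\le\bar\alpha\le C\,\mathcal H\,\alpha^*.$$

*Proof.* After step 1, $A(j\mid Z_k)>2P$ implies $x_{j,P}<2^{-k}/\rho$. By Lemma 1(b), a certificate found in step 3 therefore has load less than $2\mathcal H\cdot2^{20}/\rho=1/16$. Since $y_{j,G_j}\le1/2$, its constraint (5) is violated.

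Suppose instead that thresholds are returned. A dispatch $S$ at a time of level $k$ costs at most $A(Z_k)+\sum_{j\in S}A(j\mid Z_k)$. The marginal terms and the stockouts cost at most $8\sum_jG_j$ per unit time. Suppose $j$ entered $Z$ at level $k_j$, with price $P_j$ and marginal cost $\mu_j>2P_j$. By (4), the terms $A(Z_k)$ have cost rate
$$\sum_j\mu_j2^{-k_j}\le2\rho\sum_j(\mu_j-P_j)\,x_{j,P_j}\le2\rho f.$$
Hence the policy costs at most $\bar\alpha$. The choice of $G_j$ gives $G_j\le G_j^{\min}+4\sum_GGy_{j,G}$. If the input point has objective value at most $z$, then $\bar\alpha\le(2\rho+32)z+8\alpha^*$.

For $z=2^i\max_jG_j^{\min}$, $i=0,1,\dots$, run the ellipsoid method on the feasible points of (LP) with objective at most $z$, using Algorithm 1 for separation. There are finitely many constraints, each of polynomial encoding length. Each run therefore ends in polynomial time with either a policy or a proof that the polyhedron is empty (Grötschel et al. 1988). By Proposition 1, the first policy is obtained with $z\le C\alpha^*$. There are polynomially many runs because $\alpha^*\le\sum_j\lambda_jb_j$. ∎

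### 5.3. Routing Costs and Slot Allocation

**Corollary 1.**

*(i) Suppose each item requires at most $\Delta$ resources, and $A(S)$ is the total cost of the resources required by $S$. Then the factor in Theorem 2 improves to $C\min\{\mathcal H,\Delta\}$. Fixed charges per trip, site and machine have $\Delta=3$.*

*(ii) Suppose $A(S)$ is the length of a shortest tour from a depot through the sites of $S$, and lead times do not depend on the route. On a tree the factor is $C\mathcal H$. In any metric with $N\ge2$ sites, a randomized algorithm attains expected factor $C\mathcal H\log N$.*

*(iii) Suppose the supplier also chooses, once and for all, a number of slots $s_j\in\{1,\dots,Q_j\}$ for each item, at a nonnegative, nondecreasing rent $h_j(s_j)$ per unit time. The joint problem can be approximated within $C\mathcal H$.*

The proof is in Section EC.3.

## 6. Hardness of Approximation

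**Proposition 2.** *Let a $u$-uniform hypergraph, $u\ge2$, have $E\ge1$ edges and minimum vertex cover size $\chi$. Let $z\ge1$ be an integer. One can construct, in time polynomial in its size, an instance satisfying Assumptions 1 and 2 with*
$$Q\le(\log_2E+u)\,(C\log_2u)^{2u},\qquad J\le E\,2^{Cu^2Q^2},$$
*such that $\alpha^*\ge c\,(\min\{u\chi,u^2z\}-2)$, and $\alpha^*\le Cuz$ if $\chi\le z$.*

The proof is in Section EC.4. Each item passes through $2u$ time scales as it empties. Frequent service at any one of $u$ designated scales lets it move to the next scale one demand earlier. The saved slot is enough to prevent almost all of its stockouts, so the item behaves like an edge that must be covered.

We use the hardness of vertex cover for superconstant uniformity from the journal version of Dinur et al. (2005). Their result gives the following for $4\le u\le\log\log n$. A SAT formula of size $n$ can be transformed, in time $2^{\mathrm{polylog}\,n}$, into a $u$-uniform hypergraph and an integer $z$. If the formula is satisfiable then $\chi\le z$, and otherwise $\chi\ge cuz$.

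**Theorem 3.** *There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no algorithm polynomial in the input length and $Q$ estimates $\alpha^*$ within a factor $c\log Q/\log\log\log Q$ on all instances with sufficiently large $Q$. The same holds for the factor $c\log\log J/\log\log\log\log J$ and sufficiently large $J$.*

*Proof.* Take $u=\lfloor\log\log n/\log\log\log\log n\rfloor$ and apply Proposition 2. Then $Q\le\mathrm{polylog}\,n$, the instance has size $2^{\mathrm{polylog}\,n}$, and the values of $\alpha^*$ in the two cases differ by a factor $\Omega(u)$. In the construction, $Q$ and $J$ tend to infinity with $u$. Both stated factors are $O(cu)$, so for small $c$ such an algorithm would decide SAT in quasi-polynomial time. ∎

## 7. Conclusions and Future Work

Under Poisson demand and submodular delivery costs, a common calendar with local triggers is within $O(\log Q)$ of full central control, however large the network and however costly a stockout. Under a standard complexity assumption, no efficient estimate of the optimal cost can improve this order by more than a triple logarithm.

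These are worst-case results. We have not optimized the constants or tested the policies on data. The hardness proof uses costs that do not come from a tree, so a constant factor may be possible on trees of unbounded depth. Batch demand, correlated demand, and limits on vehicles or drivers are not covered.

---

# E-Companion: Proofs and Additional Details

## EC.1. Notation

For numbers $w_j$ we write $w(I)=\sum_{j\in I}w_j$. For a set function $\phi$ we write $\phi(I\mid X)=\phi(I\cup X)-\phi(X)$.

Let $\phi$ be nondecreasing and submodular with $\phi(\emptyset)=0$. A *greedy vector* $\mu$ of $\phi$ is obtained from a list of distinct items. Each listed item gets its marginal value given its predecessors, and every other item gets zero. By submodularity, $\mu(I)\le\phi(I)$ for every $I$.

Given random sets $O_k(t)$ for $k$ in a finite range, define
$$N_k(t)=O_k(t)\cup N_{k-1}(t)\cup N_{k-1}(t-2^{k-1}),$$
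with $N_k=\emptyset$ below the range. Thus $N_k(t)$ collects the sets attached to all dyadic subwindows of $(t-2^k,t]$.

## EC.2. Proofs for the Lower Bound

### EC.2.1. Supporting Results

The first lemma bounds how often a stream of sets can come close to items that are far from one another.

**Lemma EC.1.** *Let $\mu$ be a greedy vector of $\phi$. Give each listed item a level $k_j$ in the range and a price $P_j$. Then*
$$\sum_j(\mu_j-P_j)\,2^{-k_j}\big\langle\mathbf 1\{\phi(j\mid N_{k_j})\le P_j\}\big\rangle\le\sum_k2^{-k}\langle\phi(O_k)\rangle.$$

*Proof.* Let $C_k(t)=\{j:k_j=k,\ \phi(j\mid N_k(t))\le P_j\}$. Let $T_k(t)=C_k(t)\cup T_{k-1}(t)\cup T_{k-1}(t-2^{k-1})$, empty below the range. Put
$$\Psi_k(t)=\phi\big(N_k(t)\cup T_k(t)\big)-\mu(T_k(t))\ge0.$$
Write $N',T'$ and $N'',T''$ for the sets of the two half-windows. Submodularity and monotonicity give
$$\phi(N'\cup T'\cup N''\cup T'')\le\phi(N'\cup T')+\phi(N''\cup T'')-\mu(T'\cap T'').$$
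Adding $O_k(t)$ raises $\phi$ by at most $\phi(O_k(t))$. Each $j\in C_k(t)$ lies outside $T'\cup T''$, and adding it afterwards raises $\phi$ by at most $P_j$. Hence
$$\Psi_k(t)\le\Psi_{k-1}(t)+\Psi_{k-1}(t-2^{k-1})+\phi(O_k(t))-\sum_{j\in C_k(t)}(\mu_j-P_j).$$
Average, divide by $2^k$, and sum over $k$. The terms $2^{-k}\langle\Psi_k\rangle$ telescope. ∎

The second lemma shows that a policy gains little by serving independent requests of many time scales on the same trips.

**Lemma EC.2.** *Give each item in some set a level $K_j$ and a price $P_j>0$. Let "$j$ is requested at $t$" be an event of probability $\pi_j$, determined by a time-invariant rule from the demand for $j$ in a bounded window before $t$. Let $O_K(t)$ be the set of items of level $K$ requested at $t$, and put $\Gamma=\sum_j2^{-K_j}P_j\pi_j$.*

*Call a set $I$ rigid if $A(I')\ge P(I')$ for all $I'\subseteq I$. Let $\beta_K(t)$ be the maximum of $P(I)$ over rigid sets $I\subseteq O_K(t)\cap S_K(t)$. For $0<\delta<1$ and $s=\lceil\log_2(24/\delta^2)\rceil$,*
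$$\sum_K2^{-K}\langle\beta_K\rangle\le(2+4s)F+2\delta\Gamma.$$

*Proof.* Restrict all sets to the given items and put $\phi(S)=\min_{I\subseteq S}\{A(I)+P(S\setminus I)\}$. This function is nondecreasing and submodular (Edmonds 1970). It satisfies $\phi(S)\le\min\{A(S),P(S)\}$, and $\phi(I)=P(I)$ for rigid $I$.

Call $j$ *shadowed* at $t$ if $\phi(j\mid N_{K_j}(t)\setminus\{j\})\le P_j/2$. This event is independent of the demand for $j$, and its probability is the same for all large $t$. Call $j$ *crowded* if this probability is at least $\delta$. We split a set attaining $\beta_K(t)$ into three parts, each of them rigid.

*Uncrowded, shadowed items.* By independence, these contribute at most $\delta\Gamma$.

*Uncrowded, unshadowed items.* Take a window of the largest level and subdivide it dyadically. In each subwindow, assign each item of this part to a dispatch in that subwindow that contains it. The items assigned to one dispatch $S$ have nested windows. Order them by increasing level. The predecessors of $j$ then lie in the set $N_{K_j}\setminus\{j\}$ of its window, so the marginal value of $j$ exceeds $P_j/2$. The prices assigned to $S$ therefore total at most $2A(S)$. Averaging over the position of the large window shows that this part contributes at most $2F$.

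*Crowded items.* Build deterministic nested sets $X_K$ in increasing order of $K$. At step $K$, add crowded items of level $K$ as long as one has marginal value $\mu_j>3P_j/4$. Apply Lemma EC.1 with prices $P_j/2$. Since $\mu_j-P_j/2\ge\mu_j/3$, it gives $\frac\delta3\sum_j\mu_j2^{-K_j}\le\Gamma$. Therefore
$$\sum_{K\in\mathbb Z}2^{-K}\phi(X_K)=2\sum_j\mu_j2^{-K_j}\le6\Gamma/\delta.$$
Let $I\subseteq S=S_K(t)$ be a rigid set of crowded items of level $K$. Then $\phi(I\mid X_K)\le\frac34P(I)$. The quantity $\phi(I)-\phi(I\mid X_K)=\phi(X_K)-\phi(X_K\mid I)$ is nondecreasing in $I$, so
$$\tfrac14P(I)\le\phi(S)-\phi(S\mid X_K)\le\phi(X_{K-s})+\phi(S\mid X_{K-s})-\phi(S\mid X_K).$$
Put $a_K=2^{-K}\langle\phi(S_K\mid X_K)\rangle\in[0,F]$. Splitting a window into $2^s$ pieces gives $2^{-K}\langle\phi(S_K\mid X_{K-s})\rangle\le a_{K-s}$. The sum of $a_{K-s}-a_K$ over any interval of levels is at most $sF$. This part therefore contributes at most $4(2^{-s}\cdot6\Gamma/\delta+sF)\le\delta\Gamma+4sF$. ∎

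### EC.2.2. Proof of Theorem 1

Fix a time $t$ larger than every $2^{K_0}$. We omit the item index where it is clear.

**Step 1: Progress of an item.** A *label* is a triple $\ell=(j,r,k)$ with $1\le r\le R$ and $K_r-n_r<k\le K_r$. To each label, and also to $(j,0,K_0)$, attach the interval
$$I_{r,k}=\big(t-2^{k-1}+2^{2k-K_r-3},\;\;t-2^{k-1}+2^{2k-K_r-2}\big].$$
It lies in $(t-2^{k-1},t-2^{k-2}]$ and has length $2^{K_r-3}4^{k-K_r}$. The intervals of one item are disjoint. They occur in order of decreasing $k$ and, for equal $k$, in order of increasing $r$. The interval $I_{0,K_0}$ is the one in (2).

Interval $I_{r,k}$ *succeeds* if it contains at least $m_r$ demands. For a label, this has probability at least
$$\pi_{r,k}:=4^{(k-K_r)m_r}q(K_r,m_r),\qquad\text{where }\sum_k\pi_{r,k}\le4/3.$$
The item is *alive* at time $t'\le t$ if it is not dispatched during $(t-2^{K_0},t']$. Interval $I_{r,k}$ is *active* if, when it starts, the item is alive and exactly the stages $0,\dots,r-1$ have been completed. Stage $r$ is *completed* when one of its active intervals succeeds, and $k_r$ denotes the level of that interval. Whether an interval is active is known when it starts.

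Let $\mathcal C_{j,r}$ be the event that, for each $1\le i\le r$, the intervals of stage $i$ together contain at least $m_i$ demands. This event depends only on the demand for $j$, and it holds whenever stage $r$ is completed. The intervals of stage $i$ have total length at most $\frac43 2^{K_i-3}$. We use $\mathbb P(\mathrm{Poi}(\nu)\ge m)\le\min\{1,e\nu/m\}^m$, together with $\min\{1,ay\}\le(1+a)y/(1+y)$ for $a=4e/3$. This gives
$$\mathbb P(\mathcal C_{j,r})\le5^{n_r}\Pi_r.\tag{EC.1}$$

**Step 2: Compressing the trips.** Put $W_r=G\,12^{n_r}/\Pi_r$, so $W_0=G$. A label $\ell=(j,r,k)$ has weight $W_\ell=W_r$, *class* $\lceil\log_2W_r\rceil$, and *group* $(n_r,K_r,k)$. We also write $\mathcal C_\ell=\mathcal C_{j,r}$ and $\delta_\ell=2^{-20n_r}$. For each item, the class increases strictly with the stage.

Build a random set $B$ of labels as follows. Scan each group in order of nonincreasing weight. Add $(j,r,k)$ to $B$ if $\mathcal C_{j,r}$ holds, $j\in S_k(t)$, and the marginal cost of $j$ given the items already added in this group exceeds $\tilde P_r$.

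Let $B_h$ be the set of labels in $B$ of class at least $h$. Call a label $(j,r,k)$ of class $h$ *open* if the marginal cost of $j$, given the items of $B_h$ in its group, exceeds $\tilde P_r$. The construction has three properties.

- **(B1)** The set $B_h$ determines which labels of class at least $h$ are open.
- **(B2)** If $(j,r,k)$ is open and $\mathcal C_{j,r}$ holds, then $j\notin S_k(t)$. Otherwise the scan would either have added the label or have rejected it for small marginal cost, and in both cases it would not be open.
- **(B3)** If $A(j\mid S_k(t))>P_r$, then $(j,r,k)$ is open. This holds because the items added in its group lie in $S_k(t)$ and $P_r\ge\tilde P_r$.

**Step 3: Values.** Define, backward in $r$,
$$V_R(k)=W_R,\qquad U_r(k)=\mathbf 1\{(j,r,k)\text{ is open}\}\,V_r(k),$$
$$V_{r-1}(k)=\min\Big\{W_{r-1},\;\tfrac13\max_{k'\le k}\pi_{r,k'}U_r(k')\Big\}.$$
The maximum is over labels of stage $r$, and an empty maximum is zero. Each $V_r$ is nondecreasing in $k$. By (B1), if stage $r$ has class $h$, then $U_r$ is a deterministic function of $B_h$.

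Let $X_r=V_r(k_r)$ if stage $r$ is completed and the item is alive at $t$. Let $X_r=0$ otherwise.

We claim that $X_0=G$ on $\mathcal E_j(t)$. On this event the item is alive at $t$ and stage 0 is completed. Also $\xi_r<n_r$ for all $r\ge1$. The levels $K_r-\xi_r$ are nonincreasing in $r$, since the $K_r$ decrease and the $P_r$ do not. Their labels are open by (B3). Finally, (2) gives $\sum_{i\le r}m_i\xi_i\le n_r$. Unrolling the recursion along these labels yields
$$V_0(K_0)\ge\min_{0\le r\le R}3^{-r}4^{-n_r}\Pi_rW_r\ge G.$$

At the other end, suppose all stages are completed and the item is alive at $t$. If $\tau\le2^{K_0-1}$, its last refill precedes all its intervals, so $d(t)\ge m_0+n_R$. In either case of (C1), the last $\min\{\tau,2^{K_0}\}$ time units before $t+\tau$ come after both $t$ and that refill. The conditional probability of being out of stock at $t+\tau$ is therefore at least $\psi$. By (C3), $X_R\le W_R\le\lambda b\psi$. Letting $t$ vary and using (1), we obtain
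$$\sum_jG_j\langle\mathbf 1\{\mathcal E_j\}\rangle\le\sum_j\langle X_{j,0}\rangle,\qquad\sum_j\langle X_{j,R}\rangle\le L.\tag{EC.2}$$

**Step 4: Telescoping.** For $r\ge1$ put
$$g_r=\sum_{k:\,I_{r,k}\text{ active}}\pi_{r,k}U_r(k),\qquad a_r=\sum_{k:\,I_{r,k}\text{ active}}\mathbf 1\{I_{r,k}\text{ succeeds}\}\,U_r(k).$$
At most one term of $a_r$ is nonzero. If there is one, the item is alive when that interval starts, and by (B2) it stays alive until $t$. Hence $a_r\le X_r$.

Now suppose $X_{r-1}>0$, and let $k'$ attain the maximum in $V_{r-1}(k_{r-1})$. The interval $I_{r,k'}$ comes after $I_{r-1,k_{r-1}}$. If it is active, then $g_r\ge3X_{r-1}$. If it is not, stage $r$ was completed at a level $k_r>k'$, and $X_r\ge V_r(k')\ge3X_{r-1}$. In all cases,
$$X_{r-1}\le\tfrac13(g_r+X_r)\le X_r+\tfrac23\big(\tfrac12g_r-a_r\big).\tag{EC.3}$$
It remains to bound $\mathrm{Err}(t)=\sum_j\sum_{r\ge1}(\frac12g_{j,r}-a_{j,r})$.

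**Step 5: The information in $B$.** Fix a class $h$ and a deterministic set $B'$ of labels of class at least $h$. Compute the values $U$ as if $B_h=B'$. Consider the labels $\ell$ of class $h$ whose items do not occur in $B'$. For each, let $s_\ell$ be the indicator of success and put $u_\ell=\mathbf 1\{\text{active}\}\,U_\ell/2^h\in[0,1]$. Define
$$M(B')=\sum_\ell u_\ell\,(\pi_\ell/2-s_\ell).$$

Condition on the policy's random seed and on the entire demand processes of the items in $B'$. The other demands remain independent Poisson processes in the enlarged filtration, and each $u_\ell$ is known when its interval starts. Let $Z_\ell$ be $e^{-u_\ell s_\ell}$ divided by its conditional mean at that moment. Since $1-e^{-u}\ge u/2$ on $[0,1]$, this mean is at most $e^{-u_\ell\pi_\ell/2}$. Thus $e^{M(B')}\le\prod_\ell Z_\ell$.

The conditional expectations of $Z_\ell$ form a bounded martingale of finite variation. It starts at 1 and jumps only at demands for its item within its interval. Almost surely no two of these martingales jump together, so their product is a martingale. Hence $e^{M(B')}$ has conditional mean at most 1.

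The events $\mathcal C_\ell$ for $\ell\in B'$ are fixed by the conditioning, and $\mathcal C_\ell$ holds for every $\ell\in B$. Summing over all possible values $B'$ of $B_h$ gives
$$\mathbb E\Big[e^{M(B_h)}\prod_{\ell\in B_h}\delta_\ell\Big]\le\mathbb E\prod_{\mathrm{class}(\ell)\ge h}\big(1+\delta_\ell\mathbf 1\{\mathcal C_\ell\}\big)\le\exp\Big(2\sum_{\mathrm{class}(\ell)\ge h}\delta_\ell\,\mathbb P(\mathcal C_\ell)\Big).$$
The last step uses independence across items, the bound $\sum\delta_\ell\le1$ over the labels of one item, and $e^y\le1+2y$ on $[0,1]$. By Jensen's inequality,
$$\mathbb E\,M(B_h)\le\mathbb E\sum_{\ell\in B_h}\ln\frac1{\delta_\ell}+2\sum_{\mathrm{class}(\ell)\ge h}\delta_\ell\,\mathbb P(\mathcal C_\ell).$$

An item that occurs in $B_h$ has at most one stage of class $h$, and for that stage $g_r/2\le2^h$. Class $h$ therefore contributes at most $2^h(M(B_h)+|B_h|)$ to $\mathrm{Err}(t)$. We sum over $h$ and use $\sum_{h\le\mathrm{class}(\ell)}2^h\le4W_\ell$ to get
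$$\mathbb E\,\mathrm{Err}(t)\le4\,\mathbb E\sum_{\ell\in B}W_\ell\Big(1+\ln\frac1{\delta_\ell}\Big)+8\sum_\ell\delta_\ell\,\mathbb P(\mathcal C_\ell)\,W_\ell.\tag{EC.4}$$

**Step 6: The cost of $B$.** Fix $n\ge1$. Consider the items that have a stage $r$ with $n_r=n$, and let $G^{(n)}$ be the sum of their budgets. Apply Lemma EC.2 to them with levels $K_r$, prices $\tilde P_r$, request events $\mathcal C_{j,r}$, and $\delta=2^{-20n}$. By (EC.1), $\Gamma\le2^{8(n-2)}5^nG^{(n)}$.

For each $K$ there are at most $n$ groups $(n,K,k)$. In each, the items added to $B$ form a rigid subset of $O_K(t)\cap S_K(t)$. For their labels,
$$W_\ell=12^n\,2^{-8(n-2)}\,2^{-K}\tilde P_r\qquad\text{and}\qquad1+\ln(1/\delta_\ell)\le15n.$$
After averaging over $t$, these labels contribute at most
$$60n^2\,12^n\,2^{-8(n-2)}\big(CnF+2\delta\Gamma\big)\le C'n^3(12/256)^nF+120n^2\,60^n\,2^{-20n}G^{(n)}$$
to the first term of (EC.4). By (EC.1), they contribute at most $8n\,60^n2^{-20n}G^{(n)}$ to the second term. The two coefficients of $G^{(n)}$ total at most $2^{7-12n}$. An item occurs only for $n\ge m_1$, and $\sum_{n\ge m_1}2^{7-12n}\le2^{-m_1-1}$. Hence
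$$\langle\mathrm{Err}\rangle\le CF+\sum_j\eta_jG_j.$$
Sum (EC.3) over stages and items, average over $t$, and apply (EC.2). ∎

### EC.2.3. Proof of Proposition 1

Given a policy, set $f=F$ and
$$x_{j,P}=\max_{k_{\min}-Q\le k\le k_{\max}+19}2^{-k}\big\langle\mathbf 1\{A(j\mid S_k)\le P\}\big\rangle.$$
In Lemma EC.1, take $\phi=A$, with $O_k=S_k$ at the lowest level and $O_k=\emptyset$ above it. Then $N_k=S_k$, and the right side is at most $F$. Choosing for each item the level that attains its maximum proves (4).

Set $y_{j,G}=1$ if $j$ has an admissible certificate with budget $G$ and load below $1/8$, and set $y_{j,G}=0$ otherwise. Then (5) holds. For each item that has such a certificate, choose one with the largest budget $G_j$.

We have $\xi_r\le\sum_{i=0}^{n_r-1}\mathbf 1\{A(j\mid S_{K_r-i})\le P_r\}$, so $\langle\xi_r\rangle\le2^{K_r+1}x_{j,P_r}$. By Markov's inequality, the average probability that one of the first two conditions in (2) fails is at most twice the load, which is below $1/4$. The demand in the third condition has mean $\nu\ge4m_0$. By Cantelli's inequality, that condition fails with probability at most $\nu/(\nu+(1+3\nu/4)^2)\le1/4$.

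Thus $\langle\mathbf 1\{\mathcal E_j\}\rangle\ge1/2$. Since $\eta_j\le1/4$, Theorem 1 gives $\sum_jG_j\le4(L+CF)$. The objective value is at most $F+2\sum_jG_j$. Take the infimum over policies. ∎

## EC.3. Proofs for Calendar Trigger Policies

**Lemma EC.3.** *Suppose that, for each $i$, an item with demand rate $\lambda$ is dispatched at every multiple of $w_i$ at which its depletion is at least $\theta_i$. Take disjoint subsets of $\{1,\dots,D\}$, the $i$th consisting of $s_i$ numbers that are all at least $\theta_i$. Then*
$$\mathbb P(d(t)\ge D)\le\prod_i\frac{(\lambda w_i)^{s_i}}{s_i!}.$$
*The rate at which the depletion reaches $D+1$ is at most $\lambda$ times this bound.*

*Proof.* Number the demands since the last refill. A demand whose number is at least $\theta_i$ arrived within the last $w_i$ time units, since otherwise a dispatch would have reset the depletion. So $d(t)\ge D$ requires disjoint sets of $s_i$ demands in these windows. The product is the expected number of such families of sets. The second claim holds because demands arrive at rate $\lambda$ independently of the past. ∎

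### Proof of Lemma 1

We omit the index $j$, except in $Q_j$. If $\lambda b\le G$, never dispatching gives (a). Assume $\lambda b>G$.

Let $k_0$ be the least level with $p_{k_0}\le G2^{k_0}$, which exists by (3). Dispatches at multiples of $2^{k_0}$ cost at most $G$ per unit time.

Certificates will arise only when $k_0>k_{\min}$. We then set $\kappa_0=k_0-1$, so $p_{\kappa_0}>G2^{k_{\min}}$. The later levels will satisfy $\kappa_0\ge\kappa_1>\dots>\kappa_R$. In every case, $P_r$ is the power of two with $2P_r<p_{\kappa_r}\le4P_r$. These prices are nondecreasing and lie in $\mathcal P$.

**Case 1: $k_0=k_{\min}$ or $2^{k_0}\le\tau$.** Use a fixed cycle of length $2^{k_0}$. Its stockout cost rate is at most $\lambda b\,\mathbb P(\mathrm{Poi}(\lambda2^{k_0})\ge Q_j)$. If this is at most $G$, we have (a). By (3), that always happens when $k_0=k_{\min}$. Otherwise $R=m_0=0$ and $K_0=k_0$ define a certificate.

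**Case 2: $k_0>k_{\min}$ and $2^{k_0}>\tau$.** Put $\nu_k=\lambda2^{k+13}$, $K_0=k_0+19$ and $m_0=\lfloor2\nu_{k_0}\rfloor$. Then (C1) holds. If $m_0\ge Q_j$, we have a certificate with $R=0$. Otherwise define
$$v_k(m)=2^{-9(\lfloor\nu_k\rfloor+m)}\,q(k+16,m).$$
For $k=k_0,k_0-1,\dots,k_{\min}+1$, let $e_k$ be the least $m\ge0$ such that
$$\lambda\,p_{k-1}\,v_k(m)\prod_{k<i\le k_0}v_i(e_i)\le G.\tag{EC.5}$$
Use the thresholds $\theta_k=1+\sum_{k<i\le k_0}(\lfloor\nu_i\rfloor+e_i)$ for $k_{\min}\le k\le k_0$. *Block* $k$ consists of the demands numbered $\theta_k,\dots,\theta_{k-1}-1$. We call its last $e_k$ demands *extra*.

If $s=\lfloor\nu_k\rfloor+m\ge1$, then $s\ge(\nu_k+m)/2$. Hence
$$\frac{(\lambda2^k)^s}{s!}\le\Big(\frac{2e\,2^{-13}\nu_k}{\nu_k+m}\Big)^s\le2^{-s}v_k(m),$$
and the outer inequality is trivial for $s=0$. For $0\le m\le e_k$ and $D=\theta_k-1+\lfloor\nu_k\rfloor+m$, Lemma EC.3 now gives
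$$\mathbb P(d(t)\ge D)\le2^{-D}\,v_k(m)\prod_{k<i\le k_0}v_i(e_i).\tag{EC.6}$$

*Charges.* Attribute a dispatch at a time of level $k<k_0$ to the demand that raised the depletion to $\theta_k$. No demand is used twice. For a given threshold value $D+1$, apply (EC.5) and (EC.6) to the most expensive level with that threshold. The demands numbered $D+1$ then carry charges of at most $2^{-D}G$ per unit time. Including the multiples of $2^{k_0}$, the charges total at most $3G$.

*Stockouts.* The event $d(t)\ge\theta_{k_{\min}}$ has probability at most $\lambda2^{k_{\min}}$, so it contributes at most $G$ to (1). Outside this event $d(t)\le m_0+n(t)$, where $n(t)$ counts the extra demands among the first $d(t)$.

For $0\le n\le\sum_ke_k$, let $\Pi[n]$ be the product over blocks of $q(k+16,m)$, where $m$ is the number of the first $n$ extra demands that lie in block $k$. By (EC.6), $\mathbb P(n(t)\ge n)\le2^{-9n}\Pi[n]$. The demand in $(t,t+\tau]$ is independent of $d(t)$. The stockout cost rate is therefore at most
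$$G+\sum_n2^{-n}\zeta_n,\qquad\text{where }\zeta_n=\lambda b\,2^{-8n}\,\Pi[n]\;\mathbb P\big(\mathrm{Poi}(\lambda\tau)\ge Q_j-m_0-n\big).$$
If every $\zeta_n\le G$, the total cost is at most $6G$, and (a) holds.

*The certificate.* Otherwise take the least $n$ with $\zeta_n>G$. Since $\zeta_n$ is nonincreasing for $n\ge Q_j-m_0$, we have $n\le Q_j$. Let stages $1,\dots,R$ be the blocks that meet the first $n$ extra demands. If stage $r$ is block $k$, let $m_r$ be the number of these demands in it, and set $K_r=k+16$ and $\kappa_r=k-1$. Then $\zeta_n>G$ gives (C3).

To verify (C2), write $m=m_r$ and $\nu=\nu_k=\lambda2^{K_r-3}$. We have $q(K_r,m-1)\le\frac{e(\nu+m)}{\nu}\,q(K_r,m)$ and $\nu+m\le2^{\lfloor\nu\rfloor+m}$. Hence
$$v_k(m-1)\le\frac{2e}{\nu}\,2^{-8(m-1)}\,q(K_r,m).$$
Since $m-1<e_k$, condition (EC.5) fails at $m-1$. Using $p_{k-1}\le4P_r$, we get
$$G<64e\,P_r\,2^{-K_r}\,2^{-8(n_r-1)}\,\Pi_r.$$
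This implies (C2), because $64e<2^8$.

All factors $v_i$ are at most 1. So if $k'<k$ and $p_{k'-1}=p_{k-1}$, then $e_{k'}=0$. This proves $p_{\kappa_1}<\dots<p_{\kappa_R}$.

If $R\ge1$, then $\Pi_R\le\lambda2^{K_R-3}$. Conditions (C2) and (C3) then give
$$2^{8(n_R-2)}\le\lambda\min\{A(\{j\}),b\}/G\le JQ.$$
Thus $n_R\le\min\{Q,2+\log_2(JQ)\}$, and $\sum_rm_r/n_r\le\sum_{i\le n_R}1/i\le\mathcal H$.

*Running time.* Each $e_k$ is polynomially bounded, because $v_k(m)\le2^{-9m}$. Each $\lfloor\nu_k\rfloor$ is less than $Q_j$. Poisson tail probabilities can be replaced by rational lower estimates within a factor of two, exact when the probability is 1. The certificates remain valid, and the bound $6G$ becomes $8G$. ∎

### Proof of Corollary 1

(i) The sets $Z_k$ are nested, so $A(j\mid Z_k)$ takes at most $\Delta$ positive values. Lemma 1(b) gives $R\le\Delta$, and hence $1+\sum_rm_r/n_r\le2\Delta$. Replace $\mathcal H$ by $\min\{\mathcal H,\Delta\}$ in Algorithm 1.

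(ii) On a tree, $A(S)$ is twice the length of the union of the paths from the depot to the sites of $S$, which is submodular. For a general metric, one can sample in polynomial time a tree metric that never shortens a distance and stretches each distance by $O(\log N)$ in expectation (Fakcharoenphol et al. 2004). By Fatou's lemma, the expected optimal cost on the tree is $O(\log N)\,\alpha^*$. Apply Theorem 2 on the tree and shortcut its tours.

(iii) Subtracting constants, assume $h_j(1)=0$. At budget $G$, give item $j$ the largest number of slots $Q_j(G)$ whose rent is at most $G$. Use this number in (5) and in Lemma 1. The resulting policy pays additional rent of at most $\sum_jG_j$.

Now consider any competing allocation $(s_j)$ and policy. In the proof of Proposition 1, set $y_{j,G}=1$ whenever $G<h_j(s_j)$. This adds at most $2\sum_jh_j(s_j)$ to the objective. For the other budgets $s_j\le Q_j(G)$, and a certificate remains valid when slots are removed. The rest of that proof is unchanged. ∎

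## EC.4. Proof of Proposition 2

**Parameters.** There are $M=2u$ *layers*. A *type* is an edge together with an injection of its vertices into the layers. The number of types is $Y\le EM^u$. Put $g=\lceil2\log_2u\rceil$. Let $m_1$ be the least power of two that is at least $\max\{2,\log_2Y\}$. With $n_i=m_1+\dots+m_i$, let $m_i$ be the least power of two that is at least $(g+14)n_{i-1}$, for $2\le i\le M$. Set
$$Q=n_M,\qquad s=(2g+20)Q,\qquad K_i=-is,\qquad\omega_i=\prod_{l\le i}\big(2^{K_l}/m_l\big)^{m_l},$$
$$r_i=2G\,2^{12n_i}/\omega_i,\qquad c_i=r_i2^{K_i},$$
where $G$ is chosen so that $r_M=1$. The numbers $G\le r_1\le\dots\le r_M$ are powers of two, and $c_{i+1}\ge2c_i$.

**The instance.** There is one item for each type and each $a\in\{1,\dots,1/G\}$. Every item has $Q$ slots, $\lambda=1$, $b=1/2$ and $\tau=2^{-Q}G$. Each item uses one resource in each layer $i$. If its injection maps a vertex $v$ to $i$, it uses the shared resource $(v,i,a\bmod1/r_i)$. Otherwise it uses a private resource. Define
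$$A(S)=\sum_{i=1}^M2^{K_i}\min\big\{r_i\cdot\#\{\text{layer-}i\text{ resources used by }S\},\;u^2z\big\}.$$
This is a sum of truncated coverage functions, so Assumption 2 holds. The size bounds follow from $n_i\le(2g+29)n_{i-1}$ and $\log_2(1/G)=O(usQ)$.

**Lower bound.** Give every item the certificate with budget $G$ and stages $(K_i,m_i,P_i=c_i/2)$ for $1\le i\le M$. For stage 0, take $K_0=K_1+1$, $m_0=0$ and $P_0=P_1$. Condition (C1) holds because $\tau\le G\le2^{K_1}$. Conditions (C2) and (C3) follow from $\Pi_i\ge16^{-n_i}\omega_i$ and $b=r_M/2$.

Fix a policy. Call a layer-$i$ resource *hot* at $t$ if it is used by $S_{K_i+1}(t)$. Let $H_i(t)$ be $r_i$ times the number of hot resources in layer $i$. The cost of each layer is subadditive, so
$$\sum_i\langle\min\{H_i,u^2z\}\rangle\le2F.$$
If $H_i(t)\le u^2z-1$ for all $i$, an item with no hot resource has $A(j\mid S_{K_i+1}(t))\ge c_i$ for all $i$. It is therefore exposed.

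To count such items, fix $a$. Let $h_a$ be the number of pairs $(v,i)$ whose shared resource for $a$ is hot. At most $h_a/u$ vertices are hot in more than $u$ layers, so at least $\chi-h_a/u$ edges avoid these vertices. Every vertex of such an edge has at least $u$ layers in which it is not hot. The edge therefore has at least $u!\ge u$ injections that avoid hot shared resources. So at least $u\chi-h_a$ items with index $a$ have no hot shared resource.

Multiply by $G$ and sum over $a$. A shared resource of layer $i$ belongs to $r_i/G$ values of $a$, and a hot private resource removes one item, of weight $G\le r_i$. The items with no hot resource thus have total budget at least $u\chi-\sum_iH_i(t)$. In all cases,
$$G\sum_j\mathbf 1\{\mathcal E_j(t)\}+\sum_i\min\{H_i(t),u^2z\}\ge\min\{u\chi,\;u^2z-1\}.$$
Since $\sum_jG\eta_j\le Y2^{-m_1}\le1$, Theorem 1 yields $L+(C+2)F\ge\min\{u\chi,u^2z\}-2$.

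**Upper bound.** Let $X$ be a vertex cover with $|X|\le z$. Put $w_i=2^{K_i+g}$ for $1\le i\le M+1$. For each item, choose a layer $i^*$ to which its injection maps a vertex of $X$. The item uses the periods $w_i'=w_i$ for $i\ne i^*$ and $w'_{i^*}=2^{K_{i^*}-18}$. Its *rule* $i$ dispatches it at a multiple of $w_i'$ when its depletion is at least
$$\theta_i=\begin{cases}n_{i-1}+1,&i\le i^*,\\ n_{i-1},&i>i^*.\end{cases}$$

We bound the cost of layer $l$ in three parts.

- At multiples of $w_l$, we pay the cap $2^{K_l}u^2z$. This costs at most $z$ per unit time.
- At multiples of $2^{K_l-18}$, we pay for all shared layer-$l$ resources of vertices in $X$. This costs at most $2^{18}z$ per unit time.
- Any other resource is paid for by the item that uses it.

The first two parts total $O(uz)$ over all layers. The periods are nested, so these parts cover layers $i,\dots,M$ of an item dispatched by rule $i$. An item dispatched by rule $i+1$ therefore pays at most $c_1+\dots+c_i\le2c_i$.

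Let $B_i=\prod_{l\le i}(w_l')^{m_l}/m_l!$. From $m!\ge(m/4)^m$ and the growth of the $m_i$,
$$r_iB_i\le2G\,2^{(14+g)Q}\ \text{ for all }i,\qquad r_{i^*}B_{i^*}\le2G\,2^{(14+g)n_{i^*-1}-4m_{i^*}}\le2G\,2^{-3m_{i^*}}.$$
By Lemma EC.3, rule $i+1$ is used at rate at most $B_i$ if $i<i^*$, and at rate at most $B_i\,m_{i^*}/w'_{i^*}$ if $i\ge i^*$. The resulting cost rate is:

- $O(G\,m_{i^*}2^{-3m_{i^*}})$ for $i=i^*$;
- $O(GQ\,2^{(14+g)Q-s})$ for each $i\ne i^*$.

By (1) and Lemma EC.3, the stockout cost rate of the item is at most
$$\tau+B_M\,\frac{m_{i^*}}{w'_{i^*}}\,w_{M+1}=2^{-Q}G+O\big(GQ\,2^{g+(14+g)Q-s}\big).$$
By the choice of $s$, these terms total $O(G\,2^{-m_1})$ per item. There are $Y/G$ items, so together they cost $O(1)$. Hence $\alpha^*\le Cuz$. ∎
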